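\documentclass[a4paper,12pt]{article}
\usepackage[authoryear]{natbib}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[Thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bias}{\operatorname{bias}}

\title{Testing equivalence of multinomial distributions -- the price of non-differentiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equivalence tests for two multinomial distributions can be conservative when the distance is a non-differentiable norm, such as the maximum norm or the $L^1$-norm. We determine how much of this defect is unavoidable. For polyhedral norms, the smallest bias of a test that detects alternatives at distance $\Delta$ from the null hypothesis with $n$ observations per group is $\exp(-\Theta(n^2\Delta^4))$. This order is attained by a test which, in finite samples, has level $\alpha$ and rejects with probability exactly $\alpha$ on the whole boundary of the hypotheses. For a general norm and small thresholds, a test with power at the parametric rate can be asymptotically unbiased if and only if the norm is differentiable. In two binomial problems we also find the constant in the exponent, which involves Catalan's constant.
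\end{abstract}

\section{Introduction}

To establish that two multinomial distributions with class probabilities $p$ and $q$ agree up to a tolerance $\epsilon>0$, one chooses a norm and tests
\begin{align}\label{hyp}
H_0:\|p-q\|\ge\epsilon \quad\text{vs.}\quad H_1:\|p-q\|<\epsilon .
\end{align}
\cite{wellek} and \cite{ostr} treat the one-sample version for smooth distances. \cite{bdk} proposed a constrained bootstrap test which also covers the maximum norm and the $L^1$-norm. At boundary points where the norm is differentiable, its rejection probability converges to the nominal level $\alpha$. At the other boundary points the test can be conservative, and these authors regard this as the price of non-differentiability. This raises the question whether every test has to pay such a price, and how high it must be.

A test without this defect is called \emph{unbiased}: it rejects with probability at most $\alpha$ under $H_0$ and at least $\alpha$ under $H_1$. For a scalar parameter, \cite{bhm} constructed an unbiased equivalence test and \cite{romano} developed an asymptotic optimality theory. In contrast, \cite{lehmann} deduced from the analyticity of power functions that only the constant test is unbiased if the hypotheses are a quadrant and its complement. Related impossibility results are due to \cite{hp} for estimators and to \cite{fs} for the bootstrap. Tests with reduced bias at corners were proposed by \cite{berger}, \cite{lb}, \cite{bh} and \cite{shimo}; see \cite{pw} for a critique, and \cite{andrews} for similar tests when the null hypothesis is the convex set. To our knowledge the negative results are all qualitative, and the smallest attainable bias was not known even for a quadrant. Work on minimax separation rates \citep[see][]{kania} places no constraint on the bias.

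There is an obvious benchmark. One can apply a test of very small level $\eta$ and, if it accepts, reject anyway with probability $\alpha-\eta$. The bias is then at most $\eta$, and power at distance $\Delta$ from $H_0$ is retained for $\eta=\exp(-cn\Delta^2)$. Large deviation heuristics suggest that this is the best possible order. It is not.

{\bf Our contribution:} We show that for polyhedral norms the smallest bias is
\[
\exp\big(-\Theta(n^2\Delta^4)\big).
\]
This holds in finite samples and over the whole range from local to fixed alternatives. Our test is not conservative at any point of the boundary. The lower bound shows that some deficit must then reappear inside the alternative. For fixed $\Delta$ and large $n$, however, this deficit is far smaller than the probability of any single outcome at a given $(p,q)$. For arbitrary norms we show that differentiability decides whether the bias can vanish asymptotically, whatever test is used. Finally, in two binomial problems we determine the constant in the exponent. The power functions attaining it come from the dimer model of statistical mechanics.

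\section{Comparing two multinomial distributions with minimal bias}\label{sec2}

Let $X\sim{\rm Multi}(n_1,p)$ and $Y\sim{\rm Multi}(n_2,q)$ be independent, where $p,q\in(0,1)^k$ are probability vectors, and put $n=\min(n_1,n_2)$. The difference $\theta=p-q$ belongs to $V=\{\theta\in\R^k:\sum_i\theta_i=0\}$, and we regard $\|\cdot\|$ as a norm on $V$. We fix $\alpha,\beta>0$ with $\alpha+\beta<1$ and a threshold $\epsilon$ for which the boundary $\{(p,q):\|p-q\|=\epsilon\}$ is not empty.

A test is a function $\varphi$ of $(X,Y)$ with values in $[0,1]$, the probability of rejecting $H_0$. We define
\begin{align}\label{bias}
\bias(\varphi)=\max\Big\{\sup_{\|p-q\|\ge\epsilon}\big(\E_{p,q}\varphi-\alpha\big),\ \sup_{\|p-q\|\le\epsilon}\big(\alpha-\E_{p,q}\varphi\big)\Big\}.
\end{align}
This quantity accounts for both liberal and conservative behavior, and it vanishes exactly for the unbiased tests. To exclude the constant test we require, for some $\Delta\in(0,\epsilon]$, that
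\begin{align}\label{power}
\E_{p,q}\varphi\ge1-\beta\quad\text{whenever}\quad\|p-q\|\le\epsilon-\Delta .
\end{align}
A boundary point $(p,q)$ is called a \emph{kink} if the norm on $V$ is not differentiable at $p-q$. The norm is \emph{polyhedral} if $\|\theta\|=\max_{j\le m}u_j^\top\theta$ on $V$ for some $u_1,\ldots,u_m\in\R^k$. Algorithm \ref{alg} defines a test for such norms from three ingredients.

\emph{Signs.} Ordering each sample at random gives $n$ independent pairs $(\xi,\zeta)$ of class labels with distribution $p\otimes q$. Let $K=\epsilon+\max_{i,i'}\|e_i-e_{i'}\|$, where the $e_i$ are the unit vectors. Suppose that $u^\top\theta\le\|\theta\|$ on $V$. From one pair we can draw a variable in $\{-1,1\}$ with conditional mean $(\epsilon-u^\top(e_\xi-e_\zeta))/K$. We call it a \emph{$u$-sign}. Its mean is $(\epsilon-u^\top\theta)/K$.

\emph{Two polynomials.} Let $J$ be the smallest integer such that $\delta:=3^{-J}\le\min(\alpha,\beta)/(16m)$. For an integer $D\ge1$ put
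\[
P(x)=x\prod_{l=0}^D(x+2^{-l})^J,\qquad r=\deg P=J(D+1)+1,\qquad t=4r .
\]
Let $W$ be the Taylor polynomial of order $r$ of $1/P$ at $x=1$, and define
\[
A(x)=P(x)^2W(x)^2,\qquad B(x)=P(-x)^2W(x)^2 .
\]

\emph{Estimates of polynomials.} Arrange $S$ negative and $64t-S$ positive signs in uniformly random order. For $0\le i\le t$ let $v_i(S)$ be the probability that the first $i$ signs are negative and at most $t$ of the last $63t$ signs are negative. For a polynomial $g(x)=\sum_{i=0}^tg_i\big(\frac{1-x}2\big)^i$ we write $\hat g(S)=\sum_{i=0}^tg_iv_i(S)$.

\begin{algorithm}[H]
\small
\caption{A test with exact size on the boundary and bias of minimal order}\label{alg}
\begin{enumerate}
\item Let $L$ be the smallest odd integer with $L\ge2K^2\Delta^{-2}\log(63/\delta)$. Choose the largest $D$ for which $64\,t\,mL\le n$.
\item For $j=1,\ldots,m$ generate $64t$ \emph{votes}, each being the majority of $L$ $u_j$-signs. No pair is used twice. Let $S_j$ be the number of negative votes.
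\item Calculate
\[
T=\prod_{j=1}^m\hat A(S_j)-\sum_{j=1}^m\hat B(S_j)\prod_{i\ne j}\hat A(S_i).
\]
\item Reject $H_0$ with probability $\alpha+(1-\alpha)T/(1+8m\delta)$.
\end{enumerate}
\end{algorithm}

Let $\varphi^*$ be the conditional rejection probability of this procedure given $(X,Y)$. Our main result shows that the order of its bias cannot be improved.

\begin{Thm}\label{main}
Assume that the norm is polyhedral and that there is a kink. There are constants $c,C>0$, depending only on the norm, $\epsilon$, $\alpha$ and $\beta$, such that the following holds for all $n_1,n_2$ and all $\Delta\in(0,\epsilon]$.

(a) Every test with property \eqref{power} satisfies
\[
\bias(\varphi)\ge\exp\big(-C(1+n\Delta^2)^2\big).
\]

(b) If $n\Delta^2\ge C$, then $\varphi^*$ is well defined, has property \eqref{power}, and satisfies
\[
\E_{p,q}\varphi^*\ \begin{cases}
\le\alpha&\text{if }\|p-q\|>\epsilon,\\
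=\alpha&\text{if }\|p-q\|=\epsilon,\\
\ge\alpha-\exp\big(-c(n\Delta^2)^2\big)&\text{if }\|p-q\|<\epsilon.
\end{cases}
\]
\end{Thm}

Consequently, for small $\eta$, the sample size needed for \eqref{power} and a bias of at most $\eta$ is of the order
\[
\Delta^{-2}\sqrt{\log(1/\eta)},
\]
while the benchmark of the introduction needs $\Delta^{-2}\log(1/\eta)$. The test $\varphi^*$ serves to identify this limit. It is randomized and its constants are large, so we do not propose it for routine use.

For local alternatives the lower bound extends to all norms.

\begin{Thm}\label{general}
Let the norm be arbitrary and let $n\to\infty$.

(a) Assume that there is a kink. Then there is a constant $C$ such that, for every $R>0$, all tests $\varphi_n$ satisfying \eqref{power} with $\Delta=R/\sqrt n$ have
\[
\liminf_{n\to\infty}\bias(\varphi_n)\ge\exp\big(-C(1+R^4)\big).
\]

(b) Assume that the norm is differentiable on $V\setminus\{0\}$. Then there are $R>0$ and tests $\varphi_n$ with $\bias(\varphi_n)\to0$ which satisfy \eqref{power} with $\Delta=R/\sqrt n$ for all large $n$.
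\end{Thm}

If $\epsilon$ is so small that every $\theta\in V$ of norm $\epsilon$ has the form $p-q$, then the two cases are exhaustive. The exponent $4$ in part (a) is sharp for polyhedral norms by Theorem \ref{main}(b). We do not claim that it is sharp for every norm.

Both lower bounds also apply to an upper confidence bound $U$ for $d=\|p-q\|$. Indeed, suppose that $|\mathbb P(U<d)-\alpha|\le\eta$ and $\mathbb P(U<d+\Delta)\ge1-\beta$ for all $(p,q)$. Then the test which rejects for $U<\epsilon$ satisfies \eqref{power} and has bias at most $\eta$.

\begin{ex}
Let $k\ge3$. The norms $\|\cdot\|_\infty$ and $\|\cdot\|_1$ are polyhedral. At $\theta=a(e_1-e_2)$ neither is differentiable along the line with direction $e_1+e_2-2e_3$. Hence Theorem \ref{main} applies for every nontrivial threshold, that is, for $\epsilon<1$ and $\epsilon<2$ respectively.

The constants have to depend on the norm. For $\|\cdot\|_1$ the boundary contains a relatively open part of each of the $2^k-2$ hyperplanes $\sum_{i\in I}(p_i-q_i)=\epsilon/2$, where $\emptyset\ne I\subsetneq\{1,\ldots,k\}$. A power function is a polynomial of degree at most $n_1+n_2$. If it equals $\alpha$ on the boundary and is not constant, then $n_1+n_2\ge2^k-2$.

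For the Euclidean norm no bias is necessary. Two pairs give the bounded unbiased estimate $\epsilon^2-(e_\xi-e_\zeta)^\top(e_{\xi'}-e_{\zeta'})$ of $\epsilon^2-\|\theta\|_2^2$. Turning these estimates into signs and applying the randomized sign test gives bias zero, and \eqref{power} holds once $n\Delta^2$ exceeds a constant.
\end{ex}

\section{Finite sample properties: the constant in the exponent}

Theorem \ref{main} leaves a gap between $c$ and $C$. In the simplest models with a corner the exponent can be found exactly. Let $X_1\sim{\rm Bin}(n,p_1)$ and $X_2\sim{\rm Bin}(n,p_2)$ be independent, let $0<\epsilon<1/2$, and consider one of the alternatives
\begin{align}
H_1&:\max\{|p_1-\tfrac12|,|p_2-\tfrac12|\}<\epsilon,\label{square}\\
H_1&:\min\{p_1,p_2\}>\tfrac12,\label{quadrant}
\end{align}
with $H_0$ its complement. The first is an equivalence problem in the maximum norm. The second is the binomial version of the quadrant problem of \cite{lehmann}.

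For a test of level $\alpha$ the bias is $\sup_{H_1}(\alpha-\E\varphi)$, and we call $\sup_{H_1}(\E\varphi-\alpha)$ its \emph{gain}. Mixing with the constant test multiplies both by the same factor. We therefore consider the infimum $\rho_n$ of the ratio of bias to gain over all tests of level $\alpha$ with positive gain.

\begin{Thm}\label{sharp}
Let $G=\sum_{j\ge0}(-1)^j(2j+1)^{-2}=0.9159\ldots$ be Catalan's constant. For every $\alpha\in(0,1)$,
\[
\log\rho_n=\begin{cases}
-\dfrac{2G}{\pi}\,n^2+O(n\log n)&\text{for the alternative \eqref{square}},\\[3mm]
-\dfrac{8G}{\pi}\,n^2+O(n\log n)&\text{for the alternative \eqref{quadrant}}.
\end{cases}
\]
\end{Thm}

The leading term depends neither on $\alpha$ nor on $\epsilon$. The number $G/\pi$ is the entropy per site of domino tilings of the square lattice \citep{kast}, and it appears for the following reason. Near a corner, $\E\varphi-\alpha$ should be positive in one quadrant and negative in the other three. A polynomial can show this pattern at the points $(\pm x,\pm y)$ only if it has a complex zero with moduli $(x,y)$. In logarithmic coordinates these moduli form the \emph{amoeba} of the polynomial, whose area is bounded in terms of the degree \citep{pr}. The area is maximal for Harnack curves \citep{mr}, and in particular for the spectral curves of dimer models \citep{kos}.

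\section{Appendix: Proofs}

The letters $c,C$ denote positive constants which may change from line to line. They never depend on $n_1$, $n_2$, $\Delta$, $R$ or the test.

\subsection{Proof of Theorem \ref{main}(a) and Theorem \ref{general}(a)}

The key lemma finds four symmetric points at which one monomial dominates a power series. Its proof uses the comparison device of Wiman--Valiron theory \citep[see][]{hayman}.

\begin{Lem}\label{mono}
Let $F$ be an entire function on $\mathbb C^2$ with real Taylor coefficients, and let $\Lambda\ge1$ be an integer. Assume that $|F(x,y)|\le e^\Lambda$ for $|x|,|y|\le e^2$ and that $|F(1,1)|\ge e^{-\Lambda}$. Then there are $x,y\in[e^{-96\Lambda},e^{-48\Lambda}]$ such that the four numbers $F(\pm x,\pm y)$ have a positive product and each has modulus at least $e^{-300\Lambda^2}$.
\end{Lem}

\begin{proof}
Write $F=\sum_\mu c_\mu x^{\mu_1}y^{\mu_2}$ and $|\mu|=|\mu_1|+|\mu_2|$. Cauchy's estimate gives $|c_\mu|\le e^{\Lambda-2|\mu|}$. Since $\sum_{\mu\ge0}e^{-|\mu|}<e$, there is an index $\kappa$ with $|c_\kappa|\ge e^{-\Lambda-1-|\kappa|}$. The two bounds together yield
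\[
|\kappa|\le3\Lambda,\qquad|c_\kappa|\ge e^{-5\Lambda}.
\]
Put $M=8\Lambda$ and define a convex function on $[0,\infty)$ by $\psi(0)=0$ and
\[
\psi'(a)=6\min(a,M)-12M\in[-12M,-6M].
\]
Let $\nu$ maximize $|c_\mu|e^{\psi(\mu_1)+\psi(\mu_2)}$; the maximum exists because these numbers tend to zero. Comparison with $\kappa$ gives $\Lambda-6M|\nu|\ge-5\Lambda-36M\Lambda$. As $|\nu|$ is an integer, $|\nu|\le6\Lambda\le M-1$.

For integers $a\ge0$ and $0\le b\le M-1$ we have
\begin{align}\label{breg}
\psi(a)-\psi(b)-\psi'(b)(a-b)\ge3|a-b| ,
\end{align}
because the left side is convex in $a$, vanishes at $a=b$ and equals $3$ if $|a-b|=1$. Set $x=e^{\psi'(\nu_1)}$, $y=e^{\psi'(\nu_2)}$ and $\tau_\mu=|c_\mu|x^{\mu_1}y^{\mu_2}$. The choice of $\nu$ and \eqref{breg} show that $\tau_\mu\le e^{-3|\mu-\nu|}\tau_\nu$ for all $\mu$. Therefore
\[
\sum_{\mu\ne\nu}\tau_\mu\le\big(\coth^2(3/2)-1\big)\tau_\nu\le\tau_\nu/2,\qquad \tau_\nu\ge\tau_\kappa\ge e^{-5\Lambda-288\Lambda^2}.
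\]
At each of the four points, $F$ thus has modulus at least $\tau_\nu/2\ge e^{-300\Lambda^2}$ and the sign of its term with index $\nu$. The product of the four values of this term is positive.
\end{proof}

Let $(p^0,q^0)$ be a kink, put $\theta^0=p^0-q^0$, and let $d'$ be the directional derivative of the norm at $\theta^0$. Then $d'$ is sublinear, $d'(w+a\theta^0)=d'(w)+a\epsilon$ for all real $a$, and
\begin{align}\label{expand}
\|\theta^0+w\|=\epsilon+d'(w)+o(\|w\|),\qquad w\in V,\ w\to0 .
\end{align}
For a polyhedral norm the remainder vanishes near $0$.

Since $d'$ is not linear, there is $v\in V$ with $d'(v)+d'(-v)>0$. Adding a multiple of $\theta^0$ and rescaling, we may assume that $d'(v)=d'(-v)=1$. Define
\[
h(x,y)=-\frac{x+y}{2\epsilon}\,\theta^0+\frac{x-y}2\,v,\qquad\text{so that}\qquad d'(h(x,y))=-\min(x,y)
\]
for real $x,y$. By symmetry we may assume that $n=n_1$. Let $\varphi$ satisfy \eqref{power}, and consider the real polynomial
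\[
F(x,y)=\E_{p^0+\Delta h(x,y),\,q^0}(\varphi-\alpha),
\]
which the multinomial formula defines for all complex $x,y$. The vector $p^0+\Delta h(1,1)$ lies on the segment from $p^0$ to $q^0$, at distance $\epsilon-\Delta$ from $q^0$. Hence $F(1,1)\ge1-\alpha-\beta$.

For $a>0$ and $z\in\mathbb C$ we have
\[
|a+z|\le\frac{a^2+|a+z|^2}{2a}=a+\operatorname{Re}z+\frac{|z|^2}{2a}.
\]
The coordinates of $h$ sum to zero and $|\varphi-\alpha|\le1$. For $|x|,|y|\le e^2$ it follows that
\[
|F(x,y)|\le\Big(\sum_i|p_i^0+\Delta h_i(x,y)|\Big)^n\le\Big(1+\Delta^2\sum_i\frac{|h_i(x,y)|^2}{2p_i^0}\Big)^n\le e^{Cn\Delta^2}.
\]
So Lemma \ref{mono} applies with $\Lambda=\lceil C_0(1+n\Delta^2)\rceil$ for any sufficiently large constant $C_0$. Let $x,y$ be the numbers it provides. Since the product of the four values is positive,
\begin{align}\label{either}
F(x,y)\le-e^{-300\Lambda^2}\quad\text{or}\quad\max\{F(-x,y),F(x,-y),F(-x,-y)\}\ge e^{-300\Lambda^2}.
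\end{align}

Suppose that the norm is polyhedral. We have $\Delta\le\epsilon$ and $x,y\le e^{-48C_0}$. For large $C_0$ the four vectors $p^0+\Delta h(\pm x,\pm y)$ are therefore positive probability vectors, and their distances from $q^0$ are exactly $\epsilon-\Delta\min(\pm x,\pm y)$. Thus $(x,y)$ corresponds to a point of $H_1$ and the other three to points of $H_0$. Now \eqref{either} gives $\bias(\varphi)\ge e^{-300\Lambda^2}$, which proves Theorem \ref{main}(a).

For a general norm and $\Delta=R/\sqrt n$, the number $\Lambda$ does not depend on $n$, and $|\min(\pm x,\pm y)|\ge e^{-96\Lambda}$. The remainder in \eqref{expand} is $o(\Delta)$ uniformly in $|x|,|y|\le1$. For large $n$ the four points are therefore classified as before, and Theorem \ref{general}(a) follows. \qed

\subsection{Proof of Theorem \ref{main}(b)}

The geometrically spaced zeros of $P$ are borrowed from the rational approximation of $|x|$ by \cite{newman}. They make $B/A$ small on $[2^{-D},1]$. On the remaining interval $[0,2^{-D}]$ the ratio is not small, but $B$ itself is at most of order $e^{-cD^2}$. This is the source of the square in the exponent.

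\begin{Lem}\label{poly}
The polynomials $A$ and $B$ have degree at most $t$ and are nonnegative on $\R$. With $\eta=2^{6-J(D+1)(D-4)}$ they satisfy
\begin{enumerate}
\item[(i)] $A(0)=B(0)=0$, and $B(x)\ge A(x)$ for $x\le0$;
\item[(ii)] $B(x)\le A(x)/m+\eta$ for $0\le x\le1$;
\item[(iii)] $|A(x)-1|\le\delta$ and $|B(x)|\le\delta$ for complex $x$ with $|x-1|\le1/8$.
\end{enumerate}
\end{Lem}

\begin{proof}
For $a\ge0$ and $\operatorname{Re}x\ge0$ we have $|a-x|\le|a+x|$. Hence $|P(-x)|\le|P(x)|$ on the right half plane, which together with $P(0)=0$ gives (i). If $x\in[2^{-D},1]$ or $|x-1|\le1/8$, then $|2^{-l}-x|\le|2^{-l}+x|/3$ for some $l\in\{0,\ldots,D\}$. For such $x$ we obtain
\begin{align}\label{ratio}
|B(x)|\le\delta^2|A(x)| .
\end{align}

The polynomial $P(x)/P(1)$ is a product of $r$ factors $1+(x-1)/(1+a)$ with $a\ge0$. So $|P(1)/P(x)|\le2^r$ for $|x-1|\le1/2$, and the $i$th Taylor coefficient of $P(1)/P$ at $1$ has modulus at most $2^{r+i}$. For $|x-1|\le1/8$ this gives
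\[
|1-P(x)W(x)|\le\Big(\frac98\Big)^r2^r\sum_{i>r}4^{-i}=\frac13\Big(\frac9{16}\Big)^r\le\frac\delta3,
\]
where we used $r\ge2J$ and $(9/16)^2<1/3$. Together with \eqref{ratio} this proves (iii).

On $[2^{-D},1]$, assertion (ii) follows from \eqref{ratio}. On $[0,2^{-D}]$ we have $|P(-x)|\le2^{-JD(D+1)/2}$. Since $P(1)\ge1$, we also have $|W(x)|\le\sum_{i\le r}2^{r+i}\le2^{2r+1}$ there. Hence $B(x)\le2^{4r+2-JD(D+1)}=\eta$.
\end{proof}

The polynomials may be very large away from $x=1$. The next lemma shows that they have small unbiased estimates after multiplication by a common nonnegative factor. Damping by a binomial tail is also used by \cite{sherstov}.

\begin{Lem}\label{est}
Let $S$ be the number of negative values among $64t$ independent signs with mean $x$. Put $y=(1-x)/2$ and $\omega(x)=\mathbb P({\rm Bin}(63t,y)\le t)$. Then $\E\hat g(S)=\omega(x)g(x)$ for every polynomial $g$ of degree at most $t$. Moreover,
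\[
-2\delta\le\hat A(S)\le1+2\delta,\qquad|\hat B(S)|\le2\delta .
\]
\end{Lem}

\begin{proof}
Given $S$, the signs are in uniformly random order. The first $i\le t$ signs are independent of the last $63t$, so $\E v_i(S)=y^i\omega(x)$. This proves the first claim.

The event defining $v_i(S)$ is impossible if $S>2t$. If $S\le2t$, the first $i$ signs are negative with probability at most $(S/(64t))^i$. Thus $0\le v_i(S)\le32^{-i}$. If $|g|\le\delta$ on the disc $|x-1|\le1/8$, then $|g_i|\le16^i\delta$ by Cauchy's estimate, and so $|\hat g(S)|\le2\delta$. By Lemma \ref{poly}(iii) this applies to $B$ and to $A-1$. Finally, the estimate of the constant polynomial $1$ is $v_0(S)\in[0,1]$.
\end{proof}

We now complete the proof. As $L\le C\Delta^{-2}$, the algorithm chooses $D\ge cn\Delta^2\ge1$ once $n\Delta^2$ is large enough. We have $(1+2\delta)^m\le1+4m\delta\le2$. By Lemma \ref{est}, the first product in $T$ lies in $[-4\delta,1+4m\delta]$, and the sum has modulus at most $4m\delta$. So $-8m\delta\le T\le1+8m\delta$. Since $8m\delta\le\alpha$, step 4 defines a probability.

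Let $x_j$ be the mean of a vote for $u_j$. Because $L$ is odd, $x_j$ is positive, zero or negative according as $\epsilon-u_j^\top\theta$ is. The counts $S_j$ are independent, and therefore
\[
\E T=\Big(\prod_{j}\omega(x_j)\Big)\Big(\prod_jA(x_j)-\sum_jB(x_j)\prod_{i\ne j}A(x_i)\Big).
\]
Recall that $\E\varphi^*-\alpha=(1-\alpha)\E T/(1+8m\delta)$.

If $\|\theta\|\ge\epsilon$, then $x_j\le0$ for some $j$, and Lemma \ref{poly}(i) gives $\E T\le0$. If $\|\theta\|=\epsilon$, then $x_j=0$ for some $j$. Every term then contains the factor $A(0)$ or $B(0)$, so $\E T=0$.

If $\|\theta\|<\epsilon$, then all $x_j$ lie in $(0,1]$. Lemma \ref{poly}(ii) and the bound $0\le\omega A\le1+2\delta$ from Lemma \ref{est} give
\[
\E T\ge-\eta\sum_j\prod_{i\ne j}\omega(x_i)A(x_i)\ge-2m\eta\ge-\exp\big(-c(n\Delta^2)^2\big),
\]
provided that $n\Delta^2$ is large enough.

Finally, let $\|\theta\|\le\epsilon-\Delta$. By Hoeffding's inequality, a vote is negative with probability at most $\exp(-L\Delta^2/(2K^2))\le\delta/63$. Markov's inequality gives $\omega(x_j)\ge1-\delta$, and Lemma \ref{poly}(iii) gives $A(x_j)\ge1-\delta$. Hence $\E T\ge(1-\delta)^{2m}-4m\delta\ge1-6m\delta$, and $\E\varphi^*\ge1-14m\delta\ge1-\beta$. \qed

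\subsection{Proof of Theorem \ref{general}(b)}

Let $u(\theta)\in V$ be the gradient of the norm, with $u(0)=0$. It is bounded, it is continuous on $V\setminus\{0\}$, and $u(\theta)^\top w\le\|w\|$ with equality for $w=\theta$. Compute the empirical difference $\hat\theta$ from $N=\lfloor n/2\rfloor$ pairs. From $N$ further pairs draw $u(\hat\theta)$-signs. Given $\hat\theta$, their mean is $\gamma=(\epsilon-u(\hat\theta)^\top\theta)/K$.

Apply the randomized sign test of size $\alpha$ for $\gamma\le0$ against $\gamma>0$. Its power is nondecreasing in $\gamma$ and equals $\alpha$ at $0$. For $\gamma>0$ it is at most $\alpha+\sqrt N\gamma$ by Pinsker's inequality, and it is at least $1-\beta$ once $\sqrt N\gamma$ exceeds a constant. Since $\gamma\ge(\epsilon-\|\theta\|)/K$, the power is at least $\alpha$ for $\|\theta\|\le\epsilon$, and \eqref{power} holds for large $R$.

If $\|\theta\|\ge\epsilon$, then
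\[
K\gamma\le\big(u(\theta)-u(\hat\theta)\big)^\top\theta\le\big(u(\theta)-u(\hat\theta)\big)^\top(\theta-\hat\theta).
\]
As $\E\|\hat\theta-\theta\|_2^2\le2/N$, the rejection probability is at most $\alpha+C(\E\|u(\theta)-u(\hat\theta)\|_2^2)^{1/2}$. The last term tends to zero uniformly over $H_0$, because $u$ is bounded and uniformly continuous on compact subsets of $V\setminus\{0\}$. \qed

\subsection{Proof of Theorem \ref{sharp}}

Let $Q\ne0$ be a polynomial of degree at most $s$ in each of two variables. Its \emph{Ronkin function} $N_Q(u,v)$ is the mean of $\log|Q|$ over the torus $\{|x|=e^u,|y|=e^v\}$. Its \emph{amoeba} $\mathcal A_Q$ is the set of all $(u,v)$ for which $Q$ has a zero on this torus. We write $|E|$ for the area of a set $E\subset\R^2$. The Monge--Amp\`ere measure of a convex function $f$ is $\mu_f(E)=|\bigcup_{w\in E}\partial f(w)|$. We use the following known facts.
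\begin{enumerate}
\item[(F1)] $N_Q$ is convex and its subgradients lie in $[0,s]^2$. The total mass of $\mu_{N_Q}$ is the area of the Newton polygon of $Q$, and $\mu_{N_Q}(E)\ge\pi^{-2}|E\cap\mathcal A_Q|$ for all Borel sets $E$ \citep{pr}.
\item[(F2)] The maximum of $|Q|$ over the torus lies between $e^{N_Q(u,v)}$ and $4^se^{N_Q(u,v)}$ \citep{mahler}.
\item[(F3)] The supremum of $|Q|$ over a fixed bounded subset of $\mathbb C^2$ is at most $C^s$ times its maximum over a fixed real square. This is Bernstein's growth inequality, applied in each variable.
\item[(F4)] If $E$ is a subset of positive area of a square $I\subset\R^2$, then $\max_I|Q|\le(8|I|/|E|)^{2s}\sup_E|Q|$ \citep{bg}.
\end{enumerate}

Both halves of the proof use the polynomial $P_0(z,w)=1+z+w-zw$. By Jensen's formula, $N_{P_0}(u,v)$ is the mean of $\log\max\{|1+z|,e^v|1-z|\}$ over $|z|=e^u$. It follows that
\begin{align}\label{P0}
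N_{P_0}(u,v)\ge u_++v_+,\qquad N_{P_0}(0,0)=\frac2\pi\int_0^{\pi/2}\log\big(2\cos\tfrac a2\big)\,da=\frac{2G}\pi,
\end{align}
and that
\begin{align}\label{flat}
N_{P_0}(u,v)=0\qquad\text{if }e^u+e^v+e^{u+v}\le1 .
\end{align}
The amoeba of $P_0$ is $\{|v|\le\log\coth(|u|/2)\}$, which has area $\pi^2$, and the Newton polygon has area $1$. By (F1), $\mu_{N_{P_0}}$ is exactly $\pi^{-2}$ times Lebesgue measure on this amoeba.

Call a real polynomial $Q$ \emph{$\eta$-admissible} if $Q\le0$ on $[-1,1]^2\setminus(0,1]^2$ and $Q\ge-\eta$ on $(0,1]^2$.

\begin{Lem}\label{low}
Let $s\ge2$ and $\eta>0$. If $Q\ne0$ is $\eta$-admissible and has degree at most $s$ in each variable, then
\[
N_Q(0,0)\le\log\eta+\frac{8G}\pi s^2+Cs\log s .
\]
\end{Lem}

\begin{proof}
\emph{Step 1: if $u,v<0$ and $(u,v)\notin\mathcal A_Q$, then $|Q(e^u,e^v)|\le\eta$.}
As $Q$ has no zero on the torus, the winding number $j$ of $Q(\cdot,y)$ along $|x|=e^u$ is the same for all $y$ with $|y|=e^v$. For $y=\pm e^v$, symmetry under conjugation shows that the argument changes by $\pi j$ along the upper half circle. So $Q(-e^u,y)/Q(e^u,y)$ has the sign $(-1)^j$ for both values of $y$. The three values with a negative coordinate are negative. Hence $Q(e^u,e^v)$ is negative as well, and it is at least $-\eta$.

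\emph{Step 2: for every unit square $I$ with sides parallel to the axes and every real $\tau$,}
\begin{align}\label{remez}
\big|\{(u,v)\in I:\log|Q(e^u,e^v)|\le N_Q(u,v)-\tau\}\big|\le Ce^{-\tau/(2s)}.
\end{align}
Admissibility is not needed here, so we may rescale the variables and assume that $I=[-1,0]^2$. Then $N_Q\le N_Q(0,0)$ on $I$. By (F2) and (F3), the maximum of $|Q|$ over $[1/e,1]^2$ is at least $C^{-s}e^{N_Q(0,0)}$. Now apply (F4) to the image of the set in \eqref{remez} under $(u,v)\mapsto(e^u,e^v)$.

\emph{Step 3: comparison with $P_0$.} For $w=(u,v)$ put
\[
f(w)=N_Q(-|u|,-|v|)+s\|w\|_1 .
\]
By (F1), $N_Q(u,v)-s(u+v)$ is convex with subgradients in $[-s,0]^2$. Hence $f$ is convex and $s$-Lipschitz with respect to $\|\cdot\|_1$. Define $\sigma$ by $(1-1/s)\sigma=2s+2$, and put
\[
g(w)=\Big(1-\frac1s\Big)\sigma^2\Big(N_{P_0}(w/\sigma)-\frac{u+v}{2\sigma}\Big).
\]
This function is convex and $(s+1)$-Lipschitz. The properties of $P_0$ give
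\[
g(w)\ge(s+1)\|w\|_1,\qquad g(0)=\frac{8G}\pi s^2+O(s),\qquad\mu_g(\cdot)\le\Big(1-\frac1s\Big)^2\frac{|\cdot|}{\pi^2}.
\]

Let $\ell=f(0)-g(0)-1$ and $U=\{f>g+\ell\}$. This open set contains all $w$ with $\|w\|_1<1/(2s+1)$, and all its points satisfy $\|w\|_1<g(0)+1$. So $|U|\ge cs^{-2}$, and $U$ is covered by $Cs^4$ unit lattice squares.

Let an affine function $a$ support $f$ at a point of $U$. Then $g+\ell-a$ is negative at this point and nonnegative on $\partial U$. It therefore has a local minimum in $U$, where the slope of $a$ is a subgradient of $g$. This shows that $\mu_f(U)\le\mu_g(U)$.

Let $E$ be the set of points of $U$ off the axes for which $(-|u|,-|v|)\notin\mathcal A_Q$. In each open quadrant, $f$ is a reflection of $N_Q$ plus a linear function. Hence (F1) yields
\[
|U|-|E|\le\pi^2\mu_f(U)\le\pi^2\mu_g(U)\le(1-1/s)^2|U|,
\]
so that $|E|\ge|U|/s\ge cs^{-3}$.

On $U$ we have $N_Q(-|u|,-|v|)>\ell$. Step 1 and \eqref{remez} with $\tau=\ell-\log\eta$ therefore give $|E|\le Cs^4e^{-\tau/(2s)}$. The two bounds on $|E|$ imply $\tau\le Cs\log s$. The assertion follows because $N_Q(0,0)=\ell+g(0)+1$.
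\end{proof}

\begin{Lem}\label{up}
For every $s\ge1$ there is a $16^s$-admissible polynomial $Q$ of degree at most $s$ in each variable with $\max_{[0,1]^2}|Q|\ge\exp(8Gs^2/\pi-Cs)$.
\end{Lem}

\begin{proof}
Put $M=2s$ and
\[
H(x,y)=-\prod_{z^M=x}\ \prod_{w^M=y}P_0(z,w).
\]
Up to normalization this is the characteristic polynomial of the dimer model on a toroidal square grid \citep{kast,kos}. We verify the properties that we need. By invariance under $M$th roots of unity, $H$ is a real polynomial of degree $M$ in each variable, and $N_H(u,v)=M^2N_{P_0}(u/M,v/M)$.

Let $x,y$ be real and nonzero. The factors for which $z$ or $w$ is not real occur in conjugate pairs, so their product is nonnegative. If $x<0$ or $y<0$, there are no other factors, because $M$ is even. Hence $H\le0$ there, and by continuity also on the axes.

If $x=z^M$ and $y=w^M$ with $z,w\in(0,1]$, the remaining factors are $P_0(\pm z,\pm w)$. Three of them are positive, and the fourth is $1-z-w-zw$. So $H(x,y)\ge0$ unless $z+w+zw<1$, and in that case $|H(x,y)|\le4^M$ by \eqref{flat} and (F2). Thus $H$ is $16^s$-admissible. Moreover, \eqref{P0}, (F2) and (F3) give $\max_{[0,1]^2}|H|\ge\exp(8Gs^2/\pi-Cs)$.

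It remains to halve the degree. The identity $zP_0(1/z,w)=P_0(z,-w)$ implies $x^MH(1/x,y)=H(x,y)$, and the same holds in $y$. So $(xy)^{-s}H(x,y)$ is a polynomial of degree at most $s$ in each of $x+1/x$ and $y+1/y$. Consequently
\[
H(x,y)=(1+x^2)^s(1+y^2)^s\,Q\Big(\frac{2x}{1+x^2},\frac{2y}{1+y^2}\Big)
\]
for a real polynomial $Q$ of degree at most $s$ in each variable. The map $x\mapsto2x/(1+x^2)$ is a sign preserving bijection of $[-1,1]$, and the prefactor lies in $[1,4^s]$. Hence $Q$ has the required properties.
\end{proof}

We first prove the lower bounds on $\rho_n$. Let $\varphi$ have level $\alpha$, bias at most $\eta>0$ and gain $\gamma>0$. For \eqref{quadrant} we can write $\E\varphi-\alpha=Q(2p_1-1,2p_2-1)$, where $Q$ is $\eta$-admissible and has degree at most $s=n$ in each variable.

For \eqref{square} we may assume that $\eta\le\gamma/4$, since otherwise the required bound on $\eta/\gamma$ is trivial. Average $\E\varphi-\alpha$ over the four maps generated by the reflections $p_i\mapsto1-p_i$. The average is nonpositive on $H_0$, is at least $-\eta$ on $H_1$, and has supremum at least $(\gamma-3\eta)/4\ge\gamma/16$. It is an $\eta$-admissible polynomial $Q$ of degree at most $s=\lfloor n/2\rfloor$ in each of the variables
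\[
\frac{\epsilon^2-(p_i-1/2)^2}{\min\{\epsilon^2,1/4-\epsilon^2\}},\qquad i=1,2 .
\]
In both cases (F2), (F3) and the maximum principle give $\gamma\le C^se^{N_Q(0,0)}$. Lemma \ref{low} then yields $\log(\eta/\gamma)\ge-8Gs^2/\pi-Cs\log s$.

For the upper bounds take $Q$ from Lemma \ref{up}, with the same values of $s$. For \eqref{quadrant} and \eqref{square} respectively, put
\[
F=Q(2p_1-1,2p_2-1)\quad\text{and}\quad F=Q\big(\epsilon^2-(p_1-\tfrac12)^2,\ \epsilon^2-(p_2-\tfrac12)^2\big).
\]
Then $F\le0$ on $H_0$ and $F\ge-16^s$ on $H_1$. By (F3), $\sup_{H_1}|F|\ge\exp(8Gs^2/\pi-Cs)$. For large $n$ this exceeds $16^s$, so the same bound holds for $\sup_{H_1}F$.

As $F$ has degree at most $n$ in each $p_i$, it is the expectation of a function $\hat F$ of $(X_1,X_2)$. For small $a>0$, the function $\alpha+a\hat F$ is a test of level $\alpha$. Its ratio of bias to gain is at most $\exp(-8Gs^2/\pi+Cs)$. Inserting $s=n$ and $s=\lfloor n/2\rfloor$ completes the proof. \qed

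\end{document}
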